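# EXACT SAMPLING ON GENERAL STATE SPACES AT THE COST OF THE SPECTRAL BURN-IN BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT It is shown that a reversible Markov chain with spectral gap at least $\gamma$ can be turned into an exact sampler under two further assumptions. First, the target density is proportional to a computable function $h$ with integral at most $K$. Second, some Metropolis–Hastings move, with its density of accepted proposals capped at $h$, has acceptance probability at least $b$ at the starting point and on half of the target mass. Given $\gamma$, $K$ and $b$, the sampler uses $O(\gamma^{-1}\log(K/b)+1/b)$ steps in expectation. This is the order of the usual spectral bound for approximate sampling. The state space is general, the chain is a black box, and no coupling or minorization has to be supplied. For $b=\gamma\le 1/2$ and $K\ge 4/\gamma^2$ the order is optimal, even for algorithms that only keep the error in the relative supremum norm at most one.

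2020 MATHEMATICS SUBJECT CLASSIFICATION 65C05, 60J22, 68W20

KEY WORDS Markov chain, perfect simulation, spectral gap, relative supremum norm, Bernoulli factory.

## 1. INTRODUCTION

A Markov chain that is stopped after a fixed number of steps usually gives only an approximate draw from its invariant distribution $\pi$. Since Propp and Wilson (1996) it has been known that some chains can give exact draws. On continuous state spaces the efficient methods depend on special structure, and a proof that a chain converges fast has not in general provided a fast exact sampler.

Holden (2000) measures the error of an approximation $p$ in the relative supremum norm $\sup_x|p(x)/\pi(x)-1|$. He proves that a bounded error decreases geometrically under the strong Doeblin condition $P^s(x,\cdot)\ge a\pi$. He also proves that a reversible chain needs this condition if every bounded error is to vanish. The condition excludes, for instance, the random walk Metropolis algorithm for a positive density on the real line, see Mengersen and Tweedie (1996).

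This paper shows that the relative error can be made zero, without the strong Doeblin condition, within the usual bound on the burn-in. The main result is Theorem 2. It requires a reversible chain with spectral gap at least $\gamma$, a computable unnormalised density $h$, and a bound $K$ on the integral of $h$. It also requires a Metropolis–Hastings move, capped at $h$, which is accepted with probability at least $b$ at the starting point and on a set of probability one half. The move need not converge fast, so a random walk with very short steps is often enough. When the three constants are known, the expected number of steps for an exact draw is
$$O\big(\gamma^{-1}\log(K/b)+1/b\big).$$
The constant $K$ is typically exponential in the dimension, so the logarithm is essential.

As a special case, consider the Gaussian random walk Metropolis algorithm with an arbitrary computable target density. For almost every starting point, a lower bound on its gap and an upper bound on the normalising constant are all that must be known. Theorem 3 dispenses with reversibility and the gap when the acceptance probability is bounded below everywhere and a mixing bound is known. Theorem 4 gives a lower bound.

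The relative supremum norm is central in the proof. We construct an auxiliary chain whose transition density has a very small relative error. This error cannot be computed, but it can be simulated at a cost that is polynomial in its inverse. The error is multiplied from step to step, while the costs are only added. After six steps, the correction is needed so seldom that its expected cost is negligible.

The closest earlier result is due to Göbel, Liu, Manurangsi and Pappik (2024). For a reversible chain on a finite space $\Omega$, with absolute spectral gap $\gamma$, they obtain an exact draw in expected time $O(\gamma^{-1}\log(|\Omega|/\min\pi))$. Their correction is computed, with small probability, from the whole transition matrix. They ask for an extension to continuous spaces, and they identify the size of the space and the exhaustive computation as the obstacles. We take the idea of a rare and expensive correction from their paper, and Theorem 2 gives such an extension.

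On general state spaces, Murdoch and Green (1998) and Lee, Doucet and Łatuszyński (2014) treat uniformly ergodic chains. Their cost is of order $1/a$ for a known minorization constant $a$, which is often exponentially small in the dimension. The latter paper implements regeneration with a Bernoulli factory, as we do, and obtains polynomial cost for Feynman–Kac models under regularity assumptions. For geometrically ergodic chains, Kendall (2004) proves that a dominated coupling from the past exists, but its use requires couplings that are not generally available. The algorithm of Flegal and Herbei (2012) uses drift and minorization conditions and has infinite expected running time, see the discussion in Lee et al. (2014).

## 2. A general Markov chain and a Metropolis–Hastings move

Let $\mu$ be a $\sigma$-finite measure on a measurable space $\Omega$. Let $h>0$ be a function that can be evaluated, and put
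$$Z=\int_\Omega h\,d\mu,\qquad \pi(dy)=h(y)\mu(dy)/Z .$$
The number $Z$ is finite and unknown. We write $\pi(f)=\int f\,d\pi$, $\langle f,g\rangle=\pi(fg)$ and $\Pi(x,\cdot)=\pi$. The letter $C$ denotes absolute constants.

Let $P$ be a Markov kernel with invariant distribution $\pi$. We only assume that a step of $P$ can be simulated from any state.

Let $q(y|x)$ be a proposal density that can be simulated and evaluated. A proposal that falls outside $\Omega$ is rejected. Define the symmetric function
$$k(x,y)=\min\left\{\frac{q(y|x)}{h(y)},\ \frac{q(x|y)}{h(x)},\ 1\right\}. \tag{1}$$

MOVE FROM $x$.

1. Draw $y$ from $q(\cdot|x)$.
2. Accept $y$ with probability $k(x,y)h(y)/q(y|x)$. Otherwise remain at $x$.

Without the third term in (1), this is a Metropolis–Hastings step. The third term caps the density of accepted proposals at $h$, and its effect is reduced by multiplying $h$ by a large constant. The acceptance probability and the kernel of the move are
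$$\alpha(x)=Z\,\pi(k(x,\cdot)),\qquad S(x,dy)=Zk(x,y)\pi(dy)+(1-\alpha(x))\delta_x(dy).$$
The kernel $S$ is reversible with respect to $\pi$, and $\alpha\le Z$.

The following assumptions involve known constants $\gamma,b\in(0,1]$ and $K\ge2$, and a known state $x_0$.

(A1) $P$ is reversible with respect to $\pi$, and $\langle f,Pf\rangle\le(1-\gamma)\langle f,f\rangle$ for all $f\in L^2(\pi)$ with $\pi(f)=0$.

(A2) $Z\le K$.

(A3) $\alpha(x_0)\ge b$ and $\pi\{x:\alpha(x)\ge b\}\ge1/2$.

The *cost* of an algorithm is the number of steps of $P$, moves and evaluations of $k$ that it uses. Uniform random numbers and real arithmetic are exact and are not counted. If every call of a subroutine has conditional expected cost at most $T$, then the expected cost of all the calls is at most $T$ times their expected number. We use this without further comment.

A procedure is allowed to fail. Its *output measure* gives each set the probability that a point of the set is returned. If the output measure is $c\pi$ with $c>0$, then repetition until success gives an exact draw from $\pi$ and multiplies the expected cost by $1/c$.

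A *coin* for a number $p\in[0,1]$ is a procedure that shows heads with probability $p$, independently at each toss. The value of $p$ may be unknown. We use the following Bernoulli factory of Huber (2016).

LINEAR FACTORY. Let $L>1$ and $0<\varepsilon\le1/2$ be known. Given a coin for $p$ with $Lp\le1-\varepsilon$, there is a coin for $Lp$ that uses at most $9.5L/\varepsilon$ tosses in expectation.

Division of coins goes back to Nacu and Peres (2005). We need an explicit bound on its cost.

LEMMA 1. Let $0<\theta<1$ be known. Given coins for $p_1$ and $p_2>0$ with $p_1\le(1-\theta)p_2$, there is a coin for $p_1/p_2$ that uses at most $152/(\theta p_2)$ tosses in expectation.

PROOF Choose one of the two coins at random and toss it, and repeat until heads appears. This takes at most $2/p_2$ tosses in expectation. The last coin is the first one with probability $p=p_1/(p_1+p_2)$. Since $2p\le1-\theta/2$, the linear factory gives a coin for $2p$ from an expected number of at most $38/\theta$ such rounds. Toss this coin $J$ times, where $\Pr(J=j)=2^{-j}$ for $j\ge1$. All tosses show heads with probability $\sum_{j\ge1}p^j=p_1/p_2$. □

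For an integer $\ell\ge1$, let $H_\ell$ be the kernel of the procedure that makes $\ell$ successive moves and fails if all are rejected.

PROPOSITION The kernel $H_\ell$ is self-adjoint in $L^2(\pi)$, and
$$H_\ell(x,dy)=\ell Z\,\kappa_\ell(x,y)\,\pi(dy),$$
where $\kappa_\ell(x,y)\in[0,1]$ has a coin of cost at most $\ell$. For every $x\in\Omega$,
$$\ell Z\,\pi(\kappa_\ell(x,\cdot))=\ell Z\,\pi(\kappa_\ell(\cdot,x))=1-(1-\alpha(x))^\ell. \tag{2}$$

The Proposition gives access to a transition density even though $P$ is a black box. Suppose that $H(x,dy)=\ell Z\kappa(x,y)\pi(dy)$ and a Markov kernel $T$ can be simulated, and that $\kappa$ has a coin. Then
$$HTH(x,dy)=\ell Z\,u(x,y)\,\pi(dy),\qquad u(x,y)=\ell Z\,\langle\kappa(x,\cdot),T\kappa(\cdot,y)\rangle. \tag{3}$$
To toss a coin for $u(x,y)$, apply $H$ and then $T$ from $x$, and toss the coin for $\kappa(z,y)$ at the resulting state $z$. A failure of $H$ counts as tails. Like the Proposition in Holden (2000), equation (3) expresses a relative density as an average.

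PROOF The kernel $H_\ell$ is $S^\ell$ minus multiplication by $(1-\alpha)^\ell$, so it is self-adjoint. Decompose according to the number $j$ of rejections after the last acceptance. This gives the stated density, with
$$\kappa_\ell(x,y)=\frac1\ell\sum_{j=0}^{\ell-1}(1-\alpha(y))^j\int_\Omega S^{\ell-1-j}(x,dz)\,k(z,y).$$
For the coin, choose $j$ uniformly and make $\ell-1-j$ moves from $x$, ending at $z$. Report heads if an event of probability $k(z,y)$ occurs and $j$ moves from $y$ are all rejected.

The first expression in (2) is the total mass of $H_\ell(x,\cdot)$. By $\pi S=\pi$ and the symmetry of $k$, the second equals $\sum_{j<\ell}\alpha(x)(1-\alpha(x))^j$. □

## 3. Assuming a small relative error

In this section $Q$ is any Markov kernel with an invariant distribution $\nu$. We assume that a step of $Q$ can be simulated, and that the simulation marks some steps as *regular*. Let $Q_0(x,dy)$ be the probability that a step from $x$ is regular and ends in $dy$.

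THEOREM 1. Let $0<\theta\le1/100$ be known, and assume that
$$Q_0(x,dy)=r(x,y)\nu(dy),\qquad |r(x,y)-1|\le\theta\quad\text{for all }x,y\in\Omega. \tag{4}$$
Assume further that $r=cu/v$, where $c$ is an unknown constant and the functions $u,v:\Omega\times\Omega\to[\theta,1]$ have coins. Then there is a trial with output measure $c'\nu$, where $c'\ge1/2$. The trial is either an ordinary run of six steps of $Q$ from a given state $x_0$, or a correction. The expected number of steps and tosses spent on correction is at most $C\theta$ per trial.

Condition (4) implies the strong Doeblin condition with constant $1-\theta$. Each step is therefore a regeneration with high probability. The difficulty is that deciding whether a given step was a regeneration may take a number of tosses that is a power of $1/\theta$. The ordinary run makes no such decision. The correction uses the splitting of Nummelin (1978), with regenerations identified afterwards as in Mykland, Tierney and Yu (1995).

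PROOF Define the unknown quantities
$$a=(1-3\theta)\,r(x_0,x_0),\qquad \phi(x,y)=a/r(x,y).$$
By (4),
$$2\theta\le1-a\le4\theta,\qquad 1-5\theta\le\phi(x,y)\le1-\theta. \tag{5}$$
The constant $c$ cancels in
$$\phi(x,y)=\frac{(1-3\theta)\,u(x_0,x_0)\,v(x,y)}{v(x_0,x_0)\,u(x,y)}.$$
The numerator and the denominator have coins, and the denominator is at least $\theta^2$. Lemma 1 gives a coin for $\phi(x,y)$ that uses at most $C\theta^{-3}$ tosses in expectation.

A *split step* from $x$ is a step of $Q$ to a state $y$, followed by a toss of $\phi(x,y)$ if the step was regular. Heads is called a regeneration. The probability of a regeneration with endpoint in $dy$ is $Q_0(x,dy)\phi(x,y)=a\nu(dy)$. Put $N(x,\cdot)=\nu$. The split steps that do not regenerate have the kernel
$$R=Q-aN,$$
whose total mass is $1-a$ from every state.

We can simulate the enlarged kernel $R/(8\theta)$ as follows. A split step provides a coin for $1-a$. Since $(1-a)/(8\theta)\le1/2$, the linear factory provides a coin for $(1-a)/(8\theta)$. If this coin shows tails, fail. Otherwise repeat split steps from the given state until one does not regenerate, and return its endpoint. By (5), the expected number of split steps is at most $C/\theta$.

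Next put
$$m_0=Q_0(x_0,\cdot),\qquad m_1=2a\nu-m_0=(2\phi(x_0,\cdot)-1)\,m_0.$$
Since $2(1-\phi)\le10\theta\le1/2$, the linear factory gives a coin for $2(1-\phi)$, and hence one for $2\phi-1$. Thus $m_1$ is the output measure of a step from $x_0$ that is retained if it is regular and this last coin shows heads.

Let $\varepsilon=(8\theta)^5$.

TRIAL.

1. With probability $1/(1+\varepsilon)$, make six steps of $Q$ from $x_0$. Return the last state if the first step was regular, and fail otherwise.
2. With the remaining probability, generate a state from $m_1$ and apply $R/(8\theta)$ five times. Return the last state if nothing has failed.

The output measure of the trial is
$$\frac{m_0Q^5+m_1R^5}{1+\varepsilon}.$$
The invariance of $\nu$ gives $NR=RN=(1-a)N$, and therefore
$$Q^5=R^5+\big(1-(1-a)^5\big)N.$$
Since $m_0+m_1=2a\nu$, it follows that
$$m_0Q^5+m_1R^5=\Big\{2a(1-a)^5+m_0(\Omega)\big(1-(1-a)^5\big)\Big\}\,\nu .$$
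The output measure is thus a multiple of $\nu$. Its mass is at least $(1-\theta)/(1+\varepsilon)\ge1/2$.

The correction is chosen with probability at most $(8\theta)^5$. It then uses at most $C\theta^{-4}$ steps and tosses in expectation. □

## 4. Assuming a spectral gap

We now remove the assumption of a small relative error. The chain $P$ need not be uniformly ergodic or have a transition density.

THEOREM 2. Assume (A1), (A2) and (A3). There is an algorithm, depending only on $\gamma$, $b$, $K$ and $x_0$, that terminates almost surely and returns a state with distribution exactly $\pi$. Its expected cost is at most
$$C\left(\frac1\gamma\log\frac Kb+\frac1b\right). \tag{6}$$

It is useful to compare (6) with approximate sampling. The first accepted move from $x_0$ takes at most $1/b$ attempts in expectation, and its distribution is bounded by $(K/b)\pi$. From such a start, the standard $L^2$ estimate asks for order $\gamma^{-1}\log(K/b)$ lazy steps of $P$ to reach total variation distance $1/4$. The sum has the order (6).

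The bound concerns the expected cost. Rare runs are very long, and discarding them introduces a bias. No attempt is made to obtain a small value of $C$.

Call an application of
$$B=\left(\frac{I+P}2\right)^{\lceil2/\gamma\rceil}$$
a *sweep*. It costs at most $3/\gamma$. The kernel $B$ is reversible, and its spectrum on functions with mean zero lies in $[0,1/2]$.

The proof uses a branching version of the chain twice. Let $w:\Omega\to[0,1]$ have a coin, let $0<w_0\le\pi(w)$ be known, and put $\beta=w_0/8$.

TREE.

1. Start with a root whose state has distribution $w\pi/\pi(w)$. The root has one child.
2. Generate the state $x$ of each child by a sweep from the state of its parent. With probability $\beta$ the new vertex is a *fork* and has two children. Otherwise toss the coin for $w(x)$. On heads the vertex is a *leaf* and has no children, and on tails it has one child.
3. If the completed tree has $m$ forks, select each of them with probability $1/(m+2)$ and return its state. With the remaining probability $2/(m+2)$, fail.

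LEMMA 2. The expected number of vertices other than the root is at most $3/\pi(w)$. The output measure is
$$\frac{\beta}{3(1-\beta)\pi(w)}\,\pi .$$

The argument is a mass transport from the ends of the tree to its forks, of the kind used by Häggström (1997) for percolation on trees.

PROOF The mean number of children of a non-root vertex at $x$ is $\chi(x)=1+\beta-(1-\beta)w(x)$. We have $\chi\le1+\beta$ and $\pi(\chi)\le1-6\beta$. Let $L=\sqrt\chi\,B\sqrt\chi$, where functions act by multiplication. Since $0\le B\le(I+\Pi)/2$ as operators,
$$\|L\|\le\tfrac12(1+\beta)+\tfrac12\pi(\chi)\le1-2\beta .$$
Let $t(x)=\sum_{j\ge0}B(\chi B)^j1(x)$ be the expected number of non-root vertices when the root is at $x$. Then
$$\pi(t)=1+\sum_{j\ge0}\langle\sqrt\chi,L^j\sqrt\chi\rangle\le1+\frac1{2\beta}\le\frac1\beta .$$
In particular, the tree is almost surely finite for $\pi$-almost every $x$. Integration of $t=1+B(\chi t)$ gives
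$$(1-\beta)\pi(wt)=1+\beta\pi(t)\le2,$$
which proves the first statement.

Let $\Lambda$ be the number of leaves. A finite tree has $\Lambda=m+1$, so $1/(m+2)=\int_0^1z^\Lambda\,dz$. Let $E_x$ denote expectation with the root at $x$, restricted to finite trees. Put
$$F_z(x)=E_xz^\Lambda,\qquad \psi_z=(1-\beta)(1-w)+2\beta F_z,\qquad U_z=\sum_{j\ge0}B(\psi_zB)^j .$$
Consider the path from the root to a marked vertex. An intermediate vertex has one child or is a fork. At a fork, the path may continue through either child, and the other child contributes a factor $F_z$. Each intermediate vertex therefore contributes $\psi_z$. Marking first a leaf and then a fork, we obtain for $0<z<1$ and bounded $f\ge0$
$$\partial_zF_z=(1-\beta)\,U_zw,\qquad E_x\Big[z^\Lambda\sum_{\text{forks }i}f(X_i)\Big]=\beta\,U_z(fF_z^2)(x),$$
where $X_i$ is the state of vertex $i$.

Every term of $U_z$ is a self-adjoint nonnegative kernel. The integral of $f$ against the output measure is therefore
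$$\frac{\beta}{\pi(w)}\int_0^1\langle w,U_z(fF_z^2)\rangle\,dz
=\frac{\beta}{(1-\beta)\pi(w)}\int_0^1\pi\big(fF_z^2\,\partial_zF_z\big)\,dz .$$
Since $F_0=0$ and $F_1=1$ almost everywhere, the last integral equals $\pi(f)/3$. □

PROOF OF THEOREM 2 *Step 1. A strong Doeblin component.* Take $w=k(x_0,\cdot)$. Then $\pi(w)=\alpha(x_0)/Z\ge b/K$, and an accepted move from $x_0$ has distribution $w\pi/\pi(w)$.

Consider the following procedure. With probability $1/K$, attempt one move from $x_0$, and if it is accepted, run the tree with $w_0=b/K$ from the new state. In all other cases, fail. By Lemma 2 the expected number of non-root vertices is at most $3Z/K\le3$, and the output measure is
$$\eta Z\pi,\qquad\text{where}\quad \eta=\frac{\beta}{3(1-\beta)K},\quad \beta=\frac b{8K}.$$
Note that $\eta$ is known.

Let $\ell=\lceil1/b\rceil$. Let $H$ apply either $H_\ell$ or this procedure, each with probability one half. Then $H=\frac12H_\ell+\frac12\eta Z\Pi$ is self-adjoint, and
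$$H(x,dy)=\ell Z\kappa(x,y)\pi(dy),\qquad \kappa=\tfrac12\kappa_\ell+\delta,\qquad \delta=\frac\eta{2\ell}.$$
The function $\kappa$ has a coin and takes values in $[\delta,1]$, and
$$\frac{b^2}{96K^2}\le\delta\le\frac1{42}. \tag{7}$$
By (2), the probability that $H$ succeeds from $x$ is
$$\lambda(x)=\ell Z\,\pi(\kappa(x,\cdot))=\ell Z\,\pi(\kappa(\cdot,x)).$$
Since $\ell Z\ge\ell b\ge1$, we have $\lambda\ge\delta$ everywhere. Where $\alpha\ge b$, we have $\lambda\ge(1-e^{-1})/2\ge1/4$. Hence (A3) gives $\lambda(x_0)\ge1/4$ and $\pi(\lambda)\ge1/8$.

*Step 2. A chain with a small relative error.* Put
$$\theta=\delta^4,\qquad s=\lceil\log_2(5/\delta^6)\rceil,\qquad A=HB^sH,$$
and let $u$ be given by (3) with $T=B^s$. For functions $f_1,f_2$ with values in $[\delta,1]$,
$$|\langle f_1,B^sf_2\rangle-\pi(f_1)\pi(f_2)|\le2^{-s}\le\tfrac15\theta\,\pi(f_1)\pi(f_2).$$
Let $g(x)=A(x,\Omega)$, and write $1\pm\theta/5$ for a factor within $\theta/5$ of one. Apply the last estimate to (3), and then integrate over one and over both variables. For all $x$ and $y$ this gives
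$$\begin{aligned}
\ell Z\,u(x,y)&=\lambda(x)\lambda(y)\,(1\pm\theta/5),\\
g(x)&=\lambda(x)\pi(\lambda)\,(1\pm\theta/5),\\
\pi(g)&=\pi(\lambda)^2\,(1\pm\theta/5).
\end{aligned} \tag{8}$$
In particular, $g(x_0)$ and $\pi(g)$ are at least $1/100$. Since $\lambda\ge\delta$ and $\kappa\ge\delta$, we also have $g\ge\delta^2$ and $u\ge\delta^2$ everywhere.

Let a step of $Q$ from $x$ consist of repeated attempts of $A$ from $x$ until one succeeds. Thus $Q(x,dy)=A(x,dy)/g(x)$. Since $A$ is self-adjoint, $Q$ has the invariant distribution
$$\nu=g\pi/\pi(g).$$
The density of $Q$ with respect to $\nu$ is
$$r(x,y)=\ell Z\pi(g)\,\frac{u(x,y)}{v(x,y)},\qquad v(x,y)=g(x)g(y).$$
By (8), both $r$ and $1/r$ are at most $(1+\theta/5)^2/(1-\theta/5)^2\le1+\theta$. Hence $|r-1|\le\theta$. An attempt of $A$ is a coin for $g$, so $v$ has a coin, and $u,v\ge\theta$. Theorem 1 applies with all steps regular, and it gives exact draws from $\nu$.

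*Step 3. The cost of a draw from $\nu$.* From any state, an attempt of $A$ and a toss of $u$ or $v$ each have expected cost at most
$$T_0=C(s/\gamma+1/b).$$
A step of $Q$ from $x$ uses $1/g(x)$ attempts in expectation. For the first step of an ordinary run, this is at most $100$. The other five steps start from distributions bounded by $2\nu$, so each uses at most $2\nu(1/g)=2/\pi(g)\le200$ attempts in expectation.

A step within a correction uses at most $\delta^{-2}\le1/\theta$ attempts in expectation. Corrections use at most $C\theta$ steps and tosses per trial in expectation. An exact draw from $\nu$ therefore has expected cost at most $CT_0$.

*Step 4. From $\nu$ to $\pi$.* Run the tree with $w=g$ and $w_0=1/100$, using a draw from $\nu$ as the root. By Lemma 2, the output measure is $c\pi$ with $c\ge1/2400$. The expected number of non-root vertices is at most $300$, and each requires one sweep and at most one attempt of $A$.

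Repetition until success gives an exact draw from $\pi$ at expected cost at most $CT_0$. By (7), $s\le C\log(K/b)$, which proves (6). □

The scale of $h$ is at our disposal. The following corollary shows how to choose it from crude information.

COROLLARY 1. Let the target density be proportional to a computable function $h_0$ with $\int h_0\,d\mu\le\bar Z$, and let $q\le\bar q$. Let $\alpha_0$ be the acceptance probability of the ordinary Metropolis–Hastings step with proposal $q$. Assume that $\alpha_0\ge b$ at $x_0$ and on a set $D$ with $\pi(D)\ge3/4$ and $\mu(D)\le V$. Put
$$M=\frac{\bar q\bar Z}{h_0(x_0)},\qquad W=\max\Big\{1,\frac{4V\bar q}{b}\Big\},\qquad h=\frac{\bar qW}{h_0(x_0)}\,h_0 .$$
Then (A2) and (A3) hold with $K=\max\{2,MW\}$.

Only the numbers $\bar Z$, $\bar q$, $b$ and $V$ have to be known, not the set $D$.

PROOF Clearly $Z\le MW$. If $h(x)\ge\bar q$, the second term in (1) is at most one, and so $\alpha(x)=\alpha_0(x)$. This applies to $x_0$. The same term gives
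$$b\le\alpha(x_0)\le\bar qZ/h(x_0)=Z/W.$$
Hence $Z\ge4V\bar q$, and $\pi(D\cap\{h<\bar q\})\le V\bar q/Z\le1/4$. Thus $\alpha\ge b$ on a set of probability at least $1/2$. □

## 5. Without assuming detailed balance

If the move has a reasonable acceptance probability at every state, then neither reversibility nor a spectral gap is needed. Define the strong mixing coefficient
$$\varepsilon_s=\sup_{0\le f_1,f_2\le1}|\langle f_1,P^sf_2\rangle-\pi(f_1)\pi(f_2)|.$$

THEOREM 3. Let $P$ be any Markov kernel with invariant distribution $\pi$. Assume (A2) and that $\alpha(x)\ge b$ for all $x$. If an integer $s$ with $\varepsilon_s\le(b/(10K))^6$ is known, then there is an exact sampler for $\pi$ with expected cost at most
$$C\big(s+b^{-1}\log(K/b)\big).$$

If $P^{j}(x,\cdot)\ge a\pi$ for all $x$, then Theorem 1 in Holden (2000) gives $\varepsilon_{nj}\le(1-a)^n$. Under the assumptions of Theorem 3, the expected cost is then at most $C(j/a+1/b)\log(K/b)$. The $j$-step transition density is never evaluated.

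PROOF Put $\theta=(b/(10K))^2$ and $\ell=\lceil b^{-1}\log(4/\theta)\rceil$. With $\xi=K/b\ge2$,
$$\ell Z\theta\le\frac{\log(400\xi^2)}{50\xi}\le\frac12 .$$
The kernel $Q=S^\ell P^sS^\ell$ has invariant distribution $\pi$. Call a step regular if each of the two groups of moves contains an acceptance. Then $Q_0=H_\ell P^sH_\ell$. By (3), its density with respect to $\pi$ is $r=\ell Zu$, where $u$ has a coin.

Let $\lambda=1-(1-\alpha)^\ell$, so that $1-\theta/4\le\lambda\le1$. By (2) and (3),
$$|r(x,y)-\lambda(x)\lambda(y)|\le(\ell Z)^2\varepsilon_s\le\theta/4 .$$
Hence $|r-1|\le\theta$ and $u=r/(\ell Z)\ge\theta$. Apply Theorem 1 with $v=1$. Each step and each toss costs at most $s+2\ell$. □

## 6. A lower bound

THEOREM 4. Let $0<\gamma\le1/2$, $b=\gamma$ and $K\ge2$. There is a family of Metropolis–Hastings algorithms on $[0,1)$ that satisfy (A1), (A2), (A3) and $P(x,\cdot)\ge\gamma\pi$, with the following property. Consider any algorithm whose output has error at most one in the relative supremum norm for every member of the family. The algorithm may also evaluate $h$ at arbitrary points at unit cost. Then, for some member of the family, its expected cost is at least
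$$\frac1{4\gamma}\log\frac{\gamma K}2 .$$

For $K\ge4/\gamma^2$ this has the same order as (6). In this range, exact sampling and sampling with relative error at most one therefore have worst-case costs of the same order. Letting $K\to\infty$ shows that a bound on the normalising constant cannot be omitted from Theorem 2.

PROOF Let $\mu$ be Lebesgue measure and $q\equiv1$. Let $h=1+(K-1)1_E$, where $E$ is empty or has measure $\gamma$. The cap in (1) has no effect, and we take $P=S$. If $E$ is empty, then $P=\Pi$. Otherwise $\gamma K\le Z\le K$ and $k\ge1/K$, so the accepted part of $P(x,\cdot)$ is at least $\gamma\pi$. All the assumptions follow.

Each unit of cost can be implemented with at most two evaluations of $h$. Let $n$ be the random number of evaluations when $E$ is empty. We may assume that its mean $\bar n$ is finite.

Divide $[0,1)$ into $j$ equal cells. In each cell, regarded as a circle, choose independently a uniformly placed arc of relative length $\gamma$. Let $E$ be the union of these arcs. Run the algorithm with the same random numbers for this $E$ and for the empty set. Suppose that the $n$ evaluation points and the output of the second run all avoid $E$. Then the runs coincide, and the first output lies outside $E$.

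Given the second run, this event has probability at least $(1-\gamma)^{n+1}$ once $j$ is so large that distinct points lie in distinct cells. On the other hand, the assumed error bound limits the probability of an output outside $E$ to
$$2\pi(E^c)\le\frac{2(1-\gamma)}{\gamma K}.$$
Let $j\to\infty$. Fatou's lemma and Jensen's inequality give $(1-\gamma)^{\bar n}\le2/(\gamma K)$. The result follows from $-\log(1-\gamma)\le2\gamma$. □

## 7. Some examples

The notation is that of Corollary 1, and all stated bounds are assumed to be known to the user.

EXAMPLE 1. Let $P$ be a Metropolis–Hastings algorithm for a density on $\mathbb R^d$, with proposal density bounded by $\bar q$ and spectral gap at least $\gamma$. Use the same proposal for the move.

Then $\alpha_0\ge\gamma$ almost everywhere. Indeed, if $\alpha_0\le\gamma'$ on a set $E$ of positive probability, then (A1) gives
$$\gamma\pi(E)(1-\pi(E))\le\int_EP(x,E^c)\,\pi(dx)\le\gamma'\pi(E),$$
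and $E$ may be replaced by a subset of arbitrarily small probability.

Suppose that some set of volume at most $V$ has probability at least $3/4$. For $\pi$-almost every $x_0$, Corollary 1 applies with $b=\gamma$. An exact draw then has expected cost at most
$$\frac C\gamma\log\frac{(2+M)(2+V\bar q)}\gamma .$$

EXAMPLE 2. For the random walk Metropolis algorithm with $N(0,\sigma^2I)$ increments, $V$ can be found from the gap. Apply (A1) to a truncated coordinate and let the truncation tend to infinity. This shows that every coordinate has variance at most $\sigma^2/(2\gamma)$ under $\pi$. The ball about the mean with squared radius $2d\sigma^2/\gamma$ therefore has probability at least $3/4$.

On this ball, the normal density with the same centre and covariance $(2\sigma^2/\gamma)I$ is at least $\bar q(\gamma/(2e))^{d/2}$, where $\bar q$ is the maximum of the proposal density. Hence we may take $V\bar q=(2e/\gamma)^{d/2}$. For $\pi$-almost every $x_0$, the expected cost is at most
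$$C\gamma^{-1}\big(\log(2+M)+d\log(2/\gamma)\big).$$
Only $\gamma$ and $\bar Z$ have to be known. No continuity, log-concavity or bounded support is assumed.

EXAMPLE 3. Let $P$ be any chain on $\mathbb R^d$ that satisfies (A1). It could be a random scan Gibbs sampler, a slice sampler or a Hamiltonian Monte Carlo algorithm. Suppose that the ball $D$ of radius $\rho$ about $x_0$ has probability at least $3/4$. Suppose also that $\log h_0$ has Lipschitz constant $L$ on the concentric ball of radius $\rho+1/L$.

Let the move propose uniformly in a ball of radius $1/L$. Then we may take $b=1/e$ and $V\bar q=(\rho L)^d$, and the expected cost is at most
$$C\gamma^{-1}\big(\log(2+M)+d\log(2+\rho L)\big).$$
The Lipschitz constant enters only through logarithms.

EXAMPLE 4. Let $\pi$ be uniform on a convex body $\Omega\subset\mathbb R^d$ that contains the unit ball and lies in the ball of radius $\rho$ about $x_0=0$. Let the move propose uniformly in a ball of radius $1/(4d)$. By convexity it is always accepted on $D=(1-1/(4d))\Omega$, and $\pi(D)\ge3/4$. Corollary 1 gives $b=1$ and $K=4(4d\rho)^{2d}$.

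Lovász and Vempala (2006) prove that the hit-and-run chain has conductance at least $1/(Cd\rho)$. By the Cheeger inequality of Lawler and Sokal (1988), its gap is at least $1/(Cd^2\rho^2)$. An exactly uniform point is therefore obtained with $O(d^3\rho^2\log(2d\rho))$ hit-and-run steps and membership tests in expectation.

EXAMPLE 5. Let $\Omega$ be finite, let $\mu$ be counting measure, and scale the weights so that $h\ge1$. The move may simply propose the present state, which gives $\alpha\equiv1$. Let $K\ge2$ bound the total weight.

Theorem 2 gives expected cost $O(\gamma^{-1}\log K)$ for a reversible chain. Theorem 3 gives $O(T\log K)$ for any chain with total variation mixing time at most $T$. These bounds correspond to those of Göbel et al. (2024). Here the weights must be computable, but the transition matrix is not needed and the state space is never enumerated.
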